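\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\I}[1]{[\![#1]\!]}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Frequency chains and scattering energy]{Frequency Chains Decide Whether Scattering Energy Decays Arbitrarily Slowly}
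\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the filter bank of a scattering network governs energy decay on $L^2(\R^d)$. Decay is known to be arbitrarily slow for banks with a nested dilation structure, and uniformly exponential for filters of uniformly bounded bandwidth. We first show that every Parseval filter bank has exactly one of these two behaviours. We then give a necessary and sufficient condition for a large class of banks adapted to convex frequency tiles: decay is arbitrarily slow if and only if the tiles contain arbitrarily long chains of frequencies. Under a regularity condition on dilated tiles, the maximal chain length is exactly the number of layers through which an input can keep almost all of its energy. As applications, we classify the banks subordinate to admissible interval coverings of the line, prove slow decay for wave packet geometries, and obtain uniform exponential decay for banks whose frequency supports have unbounded volume.
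\end{abstract}

\maketitle

\noindent\textbf{Keywords:} scattering transform; energy propagation; frequency coverings; Riesz products; Ramsey theory

\noindent\textbf{2020 Mathematics Subject Classification:} 42C15; 42C40; 42A55; 05D10; 68T07

\section{Introduction}

\subsection{Motivation and related work}

Mallat's scattering transform \cite{Ma} is a convolutional network with fixed filters and the modulus as its non-linearity. It has infinitely many layers, and cutting it off at depth $N$ discards a part $W_N(f)$ of the energy of the input $f$. The decay of this remainder tells us how deep the network has to be.

Getter \cite{G2} proved that $W_N(f)\to0$ for every Parseval bank whose low-pass filter does not vanish at frequency zero, with a polynomial rate on Sobolev spaces. He also constructed a bank with subexponential decay for one Schwartz input. Exponential rates for Sobolev inputs are known for several families of wavelets and wave packets \cite{Wa,WGB,FG,GT}.

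On the whole of $L^2(\R^d)$, two extreme cases are understood. Czaja and Li \cite{CL} proved uniform exponential decay for uniform covering frames. Getter \cite[Theorem III.4]{G1} extended this to high-pass filters whose frequency supports are each covered by a bounded number of unit balls. In the opposite direction, F\"uhr and Getter \cite[Theorem 2.2]{FG} gave six conditions that together imply arbitrarily slow decay. They verified these conditions for banks that form an increasing family under a sequence of dilations, such as wavelets \cite[Theorem 2.7]{FG}. Neither result covers a bank with unbounded bandwidths and no such dilation structure. This leads to the question:

\emph{For which filter banks is energy decay arbitrarily slow, and what happens for the others?}

\subsection{Contributions}

Our first result, Theorem \ref{thm:dich}, holds for every Parseval bank. Either $W_N(f)\le C\alpha^N\norm{f}_2^2$ for all $f$ and $N$, with $\alpha<1$, or decay is arbitrarily slow in the following sense. For every $g\in L^2(\R^d)$, $\eps>0$ and nonincreasing null sequence $E$, some $f$ satisfies
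\[
\norm{f-g}_2^2\le E_1+\eps,\qquad W_N(f)\ge E_N\quad\text{for all }N\in\N.
\]
This replaces the six conditions of \cite[Theorem 2.2]{FG} by one that is also necessary, and the constant in front of $E_1$ is optimal.

Our main result, Theorem \ref{thm:main}, decides between the two cases. We attach a \emph{height} in $\N\cup\{\infty\}$ to each covering of frequency space by convex tiles. For banks that satisfy Assumption \ref{ass}, decay is arbitrarily slow if and only if the height is infinite. The filters need not be bandlimited, and no quantitative smoothness is imposed on their Fourier transforms. Two consequences show how far the earlier sufficient conditions are from being necessary:
\begin{itemize}
\item On the line, an arbitrarily sparse sequence of pairs of wide filters, placed symmetrically about the origin, already causes arbitrarily slow decay (Corollary \ref{cor:line}).
\item In any dimension, tiles of bounded radial thickness give uniform exponential decay, however large they are in the other directions (Corollaries \ref{cor:packets} and \ref{cor:shells}).
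\end{itemize}

\subsection{Structure of the paper}

Section \ref{sec:review} recalls the scattering transform. Section \ref{sec:slow} proves the dichotomy and shows that infinite height forces slow decay. Section \ref{sec:rates} derives an exponential rate from finite height and completes the characterization. Section \ref{sec:app} treats concrete filter banks.

\subsection{Notation}

We write $|\xi|$ for the Euclidean norm, $B_r(x)$ for open balls, $\tau_xf=f(\cdot-x)$, and $\widehat f(\xi)=\int f(x)e^{-2\pi i\ip{x,\xi}}\,dx$. The torus $\T=\R/\Z$ has measure one. An \emph{ellipsoid} is the image of the closed unit ball under an invertible linear map. An \emph{$r$-colouring} is a map into a set with $r$ elements.

For $J\in\N$, let $\I{J}=\{-J,\dots,J\}$. For $\lambda\in\Z^m$ and a tuple $y=(y_1,\dots,y_m)$ of vectors, put $\lambda\cdot y=\sum_j\lambda_jy_j$. The \emph{leading term} of $\lambda\ne0$ is the pair $(k,\lambda_k)$, where $k$ is the largest index with $\lambda_k\ne0$.

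\subsection{A brief review of the windowed scattering transform}\label{sec:review}

Throughout, $\FF=\{\chi\}\cup\Psi$ is a countable family in $L^1(\R^d)\cap L^2(\R^d)$ that satisfies the Littlewood--Paley identity
\begin{equation}\label{eq:LP}
|\widehat\chi(\xi)|^2+\sum_{\psi\in\Psi}|\widehat\psi(\xi)|^2=1\quad\text{for a.e. }\xi\in\R^d.
\end{equation}
The partial sums are continuous, so the left side is at most $1$ everywhere. Hence
\[
M(\xi):=(\widehat\psi(\xi))_{\psi\in\Psi}
\]
lies in the unit ball of $\ell^2(\Psi)$ for every $\xi$.

Let $U[\psi]f=|f*\psi|$, and let $U[p]=U[\psi_N]\cdots U[\psi_1]$ for a path $p=(\psi_1,\dots,\psi_N)$. The network outputs the functions $(U[p]f)*\chi$, and its energy remainder is
\[
W_N(f)=\sum_{p\in\Psi^N}\norm{U[p]f}_2^2,\qquad W_0(f)=\norm{f}_2^2.
\]
The remainder is nonincreasing in $N$, invariant under translations, and homogeneous of degree two. The map $\sqrt{W_N}$ is $1$-Lipschitz on $L^2(\R^d)$; see \cite[Propositions 1.3 and 1.5]{FG}. We define the worst-case remainder and the \emph{critical depth} by
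\[
\Lambda_N:=\sup_{\norm{f}_2=1}W_N(f),\qquad N^*:=\sup\{N\ge0:\Lambda_N=1\}.
\]
Since $W_{N+N'}(f)=\sum_{p\in\Psi^N}W_{N'}(U[p]f)$, we have
\begin{equation}\label{eq:submult}
\Lambda_{N+N'}\le\Lambda_N\Lambda_{N'}.
\end{equation}

\section{Slow Scattering Propagation}\label{sec:slow}

We start with an informal computation that explains why dilations are not needed. Let $d=1$, and consider the classical Riesz products $P_k(x)=\prod_{j\le k}(1+\cos2\pi y_jx)$ with rapidly increasing frequencies $y_j$. They satisfy
\[
P_m=1+\sum_{k=1}^m\tfrac12\bigl(e^{2\pi iy_kx}+e^{-2\pi iy_kx}\bigr)P_{k-1}.
\]
Suppose that each of the $2m$ oscillating terms passes unchanged through a filter of its own. The modulus removes the exponentials, so the next layer consists of shorter Riesz products. On average, only about three factors are lost per layer. All that this asks of the filters at $\pm y_k$ is that they be wide enough for the earlier frequencies.

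Three points need attention. These products are not square-integrable, actual filters are not constant, and each product works only up to a finite depth. We deal with the last point first. F\"uhr and Getter add up signals that are separated in frequency. Separating them in space works for every bank.

\begin{lemma}\label{lem:add}
For all $g,h\in L^2(\R^d)$ and $N\in\N$,
\[
\liminf_{|x|\to\infty}W_N(g+\tau_xh)\ge W_N(g)+W_N(h).
\]
\end{lemma}

\begin{proof}
For $u,v\in L^2(\R^d)$ and $|x|\to\infty$, we have $\ip{u,\tau_xv}\to0$, and $|u+\tau_xv|-|u|-\tau_x|v|\to0$ in $L^2$. Both statements are clear for compactly supported functions and extend by density. Convolution with a filter is bounded and commutes with $\tau_x$. Induction on the length of $p$ therefore gives
\[
\norm{U[p](g+\tau_xh)-U[p]g-\tau_xU[p]h}_2\to0.
\]
Thus $\norm{U[p](g+\tau_xh)}_2^2\to\norm{U[p]g}_2^2+\norm{U[p]h}_2^2$. Sum over $p\in\Psi^N$ and apply Fatou's lemma.
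\end{proof}

The next theorem is a nonlinear counterpart of known dichotomies for powers of linear operators \cite{Mu,BDH,BGM}. The telescoping weights and the category argument are taken from \cite[Section 2]{FG}.

\begin{theorem}\label{thm:dich}
Every filter bank satisfying \eqref{eq:LP} falls under exactly one of the following cases.
\begin{enumerate}
\item[a)] \emph{Uniform exponential decay.} We have $N^*<\infty$ and, for all $f$ and $N$,
\[
W_N(f)\le\Lambda_{N^*+1}^{\lfloor N/(N^*+1)\rfloor}\norm{f}_2^2,\qquad\text{where }\Lambda_{N^*+1}<1.
\]
\item[b)] \emph{Arbitrarily slow decay.} We have $N^*=\infty$. For every $g\in L^2(\R^d)$, $\eps>0$ and nonincreasing null sequence $E\in\R_{>0}^\N$, there is $f\in L^2(\R^d)$ with
\[
f-g\ge0,\qquad\norm{f-g}_2^2\le E_1+\eps,\qquad W_N(f)\ge E_N\quad(N\in\N).
\]
Moreover, $Y_E=\{f:W_N(f)\in\mathcal O(E_N)\}$ is meagre in $L^2(\R^d)$.
\end{enumerate}
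\end{theorem}

\begin{proof}
If $N^*<\infty$, then a) follows from \eqref{eq:submult}. Let $N^*=\infty$. The supremum of $W_k$ over nonnegative unit vectors is at least $\Lambda_{k+1}=1$, because $W_{k+1}(f)=\sum_\psi W_k(|f*\psi|)$. Put $e_k=E_k-E_{k+1}$ and $\eps_k=2^{-k}\eps/3$. Choose $h_k\ge0$ with
\[
\norm{h_k}_2^2=e_k+2\eps_k,\qquad W_k(h_k)\ge e_k+\eps_k.
\]
Set $f_0=g$ and $f_k=f_{k-1}+\tau_{x_k}h_k$. By Lemma \ref{lem:add}, we can take $|x_k|$ so large that
\[
W_N(f_k)\ge W_N(f_{k-1})+e_k\quad(1\le N\le k),\qquad
2\sum_{j<k}|\ip{\tau_{x_j}h_j,\tau_{x_k}h_k}|\le\eps_k.
\]
Then $\norm{f_n-f_m}_2^2\le\sum_{m<k\le n}(e_k+3\eps_k)$. Hence $f_k$ converges to some $f$ with $f-g\ge0$ and $\norm{f-g}_2^2\le E_1+\eps$. By continuity, $W_N(f)\ge\sum_{k\ge N}e_k=E_N$.

The set $Y_E$ is the union over $c\in\N$ of the closed sets $\{f:W_N(f)\le cE_N\text{ for all }N\}$. Applying the construction to $(\delta\sqrt{E_N})_N$, with small $\delta$ and $\eps$, shows that these sets have no interior points.
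\end{proof}

\begin{remark}
For $g=0$, we have $\norm{f}_2^2\ge W_1(f)\ge E_1$, so the constant in b) is optimal. For wavelets, the general argument of \cite{FG} gives $16E_1$ in place of $E_1+\eps$. Any bank covered by \cite[Theorem 2.2]{FG} violates a), and so satisfies b).
\end{remark}

We now describe the geometry that determines which case occurs.

\begin{definition}
A \emph{convex covering} $\QQ$ is a locally finite family of nonempty compact convex sets, called \emph{tiles}, whose union is $\R^d$.

A set $\Phi\subseteq\FF$ \emph{$\eps$-carries} $S\subseteq\R^d$ if $\sum_{\psi\in\Phi}|\widehat\psi|^2\ge1-\eps$ on $S$. A family $(S_i)$ of sets is \emph{finitely carried} if, for every $\eps>0$, there is $K$ such that each $S_i$ is $\eps$-carried by a set $\Phi_i$ of at most $K$ filters. The family is \emph{adapted} if $K$ and the $\Phi_i$ can be chosen so that, in addition, each filter lies in $\Phi_i$ for at most $K$ indices $i$.
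\end{definition}

\begin{definition}
Let $\mathcal S$ be a family of subsets of $\R^d$, and let $L\ge1$. An \emph{$(m,L)$-chain} of $\mathcal S$ is a tuple $(\xi_1,\dots,\xi_m)$ such that, for each $k$, we have $|\xi_k|\ge L$ and the \emph{box}
\[
\Pi_k:=\xi_k+\sum_{j<k}[-L,L]\,\xi_j
\]
lies in some member of $\mathcal S$. The \emph{height} $h(\mathcal S)$ is the supremum of all $m$ such that $(m,L)$-chains exist for every $L$.
\end{definition}

A chain remains a chain if we delete entries or decrease $L$. In a convex covering, the tiles that meet a given ball $B_R(0)$ have bounded union. Therefore
\begin{equation}\label{eq:far}
\text{no box of an $(m,L)$-chain meets $B_R(0)$ once $L\ge L(R)$.}
\end{equation}

\begin{assumption}\label{ass}
We have $\widehat\chi(0)\ne0$, and $\QQ$ is a convex covering such that $(Q\cup-Q)_{Q\in\QQ}$ is adapted. In addition, at least one of the following holds.
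\begin{enumerate}
\item[(D)] The filters are directional: $\sum_{\psi\in\Psi}\min\{|\widehat\psi(\xi)|,|\widehat\psi(-\xi)|\}^2\to0$ as $|\xi|\to\infty$.
\item[(H)] The harmonics of the tiles are controlled: $(nQ)_{Q\in\QQ}$ is finitely carried for each $n\in\Z\setminus\{0\}$.
\end{enumerate}
\end{assumption}

As Section \ref{sec:app} shows, (D) is automatic when each filter is supported in its own tile, while (H) admits real and non-bandlimited wavelets.

To make the opening computation rigorous, we compare the network with networks on tori. A \emph{symbol} is a map $\mu$ from $\Z^m$ to the unit ball of $\ell^2(\Psi)$. Its coordinates $\mu_\psi$ define Fourier multipliers $T^\mu_\psi$ on $L^2(\T^m)$. Using these in place of the convolutions, we obtain $U^\mu[p]$ and $W_N^\mu$. Again, $\sqrt{W_N^\mu}$ is $1$-Lipschitz.

We say that $\FF$ \emph{simulates} a class $\mathcal M$ of symbols on $\Z^m$ if, for all $J\in\N$ and $\eps>0$, there are $y\in(\R^d)^m$ and $\mu\in\mathcal M$ with
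\begin{equation}\label{eq:sim}
\norm{M(\lambda\cdot y)-\mu(\lambda)}\le\eps\quad\text{for all }\lambda\in\I{J}^m.
\end{equation}
The first step of the next proof is a transference argument in the manner of de Leeuw \cite{dL}.

\begin{lemma}\label{lem:transfer}
If $\FF$ simulates $\mathcal M$, then $\Lambda_N\ge\inf_{\mu\in\mathcal M}W_N^\mu(H)$ for all $N$ and all $H\in C^\infty(\T^m)$ with $\norm{H}_2=1$.
\end{lemma}

\begin{proof}
A superscript $y$ on $T_\psi$, $U$ or $W_N$ will refer to the symbol $\lambda\mapsto M(\lambda\cdot y)$.

\emph{Step 1: $W_N^y(H)\le\Lambda_N$ for every $y$.} First assume that $\lambda\cdot y\ne0$ for all $\lambda\in\Z^m\setminus\{0\}$. Define $\sigma:\R^d\to\T^m$ by $\sigma(x)=(\ip{y_j,x})_j$, and put $\varphi_R=(2R)^{-d/2}\mathbf 1_{[-R,R]^d}$.

Let $G\in C(\T^m)$. The average of $G\circ\sigma$ over $[-R,R]^d$ tends to $\int G$, as one checks on characters. Applied to $|G|^2$, this gives $\norm{\varphi_R\,(G\circ\sigma)}_2\to\norm{G}_2$. The function $T_\psi^yG=\int\psi(x)G(\cdot-\sigma(x))\,dx$ is continuous, and $(G\circ\sigma)*\psi=(T^y_\psi G)\circ\sigma$. By Minkowski's inequality and dominated convergence,
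\[
\norm{(\varphi_R\,(G\circ\sigma))*\psi-\varphi_R\,((T_\psi^yG)\circ\sigma)}_2
\le\norm{G}_\infty\int|\psi(x)|\,\norm{\tau_x\varphi_R-\varphi_R}_2\,dx\to0.
\]
Put $f_R=\varphi_R\,(H\circ\sigma)$. Since $\varphi_R\ge0$, induction along $p$ gives $U[p]f_R-\varphi_R\,((U^y[p]H)\circ\sigma)\to0$ in $L^2$. By Fatou's lemma, $W_N^y(H)\le\liminf_RW_N(f_R)\le\Lambda_N$.

The tuples $y$ treated so far are dense. Each $T_\psi^y$ is a contraction, and it is strongly continuous in $y$ because $\widehat\psi$ is continuous. So $y\mapsto\norm{U^y[p]H}_2$ is continuous, and Fatou's lemma extends the bound to all $y$.

\emph{Step 2: changing the symbol.} Let $y$ and $\mu$ satisfy \eqref{eq:sim}, and put $\eta=\max\{\eps,2/J\}$. Then $\norm{M(\lambda\cdot y)-\mu(\lambda)}\le\eta(1+|\lambda|^2)^{1/2}$ on all of $\Z^m$. We use the norm $\norm{G}_{H^1}^2=\sum_\lambda(1+|\lambda|^2)|\widehat G(\lambda)|^2$.

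Let $V_\mu$ send a family $\mathbf G=(G_a)_a$ to the next layer $(|T_\psi^\mu G_a|)_{a,\psi}$, and define $V_y$ likewise. Both maps are nonexpansive in $\ell^2(L^2)$. They do not increase the $\ell^2(H^1)$-norm, since $|\nabla|G||\le|\nabla G|$ almost everywhere. By Parseval's identity,
\[
\norm{V_\mu\mathbf G-V_y\mathbf G}_{\ell^2(L^2)}\le\eta\norm{\mathbf G}_{\ell^2(H^1)}.
\]
It follows that $\norm{V_\mu^{n+1}H-V_y^{n+1}H}\le\eta\norm{H}_{H^1}+\norm{V_\mu^nH-V_y^nH}$. Together with Step 1, this gives
\[
W_N^\mu(H)^{1/2}\le\Lambda_N^{1/2}+N\eta\norm{H}_{H^1}.
\]
Now let $J\to\infty$ and $\eps\to0$.
\end{proof}

We use two classes of symbols on $\Z^m$.
\begin{itemize}
\item The class $\mathcal A_m$: for $\lambda\ne0$, the value $\mu(\lambda)$ is a unit vector that depends only on the leading term of $\lambda$.
\item The class $\mathcal B_m$: there are unit vectors $v_{k,\pm}$ such that $\mu(\lambda)=v_{k,\pm}$ whenever $\lambda\in\I{1}^m$ has leading term $(k,\pm1)$. These $2m$ vectors and $\mu(0)$ have pairwise disjoint supports in $\Psi$.
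\end{itemize}
Multipliers governed by the last nonzero coordinate are familiar from Bourgain's work on martingale transforms \cite{Bo}.

\begin{lemma}\label{lem:models}
\leavevmode
\begin{enumerate}
\item[a)] If $\FF$ simulates $\mathcal A_m$, then $\Lambda_m=1$.
\item[b)] If $\FF$ simulates $\mathcal B_m$ for every $m$, then $N^*=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $0<\delta<1/(2m)$. Choose a smooth $F\ge0$ on $\T$ with $\norm{F}_2=1$ and $\int F\le\delta$. We show by induction on $k\le m$ that, for $\mu\in\mathcal A_m$ and every $G\in L^2$,
\begin{equation}\label{eq:tensor}
W_k^\mu(u)^{1/2}\ge(1-2k\delta)\norm{u}_2\quad\text{for }u=F(t_1)\cdots F(t_k)\,G(t_{k+1},\dots,t_m).
\end{equation}
The case $k=0$ is trivial. For $k\ge1$, put $A=F(t_1)\cdots F(t_{k-1})$ and $B=F(t_k)G$. Let $\beta$ be the mean of $B$, and put $u'=A\,(B-\beta)$. Then $\norm{u-u'}_2=|\beta|\le\delta\norm{u}_2$.

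Adding a frequency of $A$ to a frequency of $B-\beta$ does not change the leading term of the latter. Hence $|T_\psi^\mu u'|=A\,|T_\psi^\mu(B-\beta)|$, which has the form in \eqref{eq:tensor} with $k-1$ in place of $k$. Also $\sum_\psi\norm{T_\psi^\mu u'}_2^2=\norm{u'}_2^2$, because $u'$ has mean zero. Therefore
\begin{align*}
W_k^\mu(u)^{1/2}&\ge W_k^\mu(u')^{1/2}-\delta\norm{u}_2\\
&\ge\bigl((1-2(k-1)\delta)(1-\delta)-\delta\bigr)\norm{u}_2\ge(1-2k\delta)\norm{u}_2.
\end{align*}
Apply Lemma \ref{lem:transfer} to $H=F(t_1)\cdots F(t_m)$ and let $\delta\to0$.

b) Let $\mu\in\mathcal B_m$. For $0\le k\le m$, put
\[
P_k=\prod_{j\le k}(1+\cos2\pi t_j)=1+\sum_{l=1}^k\cos(2\pi t_l)P_{l-1}.
\]
If $l\le k$ and $\psi\in\supp v_{l,\pm}$, then $|T_\psi^\mu P_k|=\frac12|v_{l,\pm}(\psi)|P_{l-1}$. Thus
\[
W_{N+1}^\mu(P_k)\ge\frac12\sum_{l=1}^kW_N^\mu(P_{l-1}),\qquad W_0^\mu(P_k)=(3/2)^k.
\]
Since $\sum_{l=1}^k\binom{l-1}{n}=\binom{k}{n+1}$, induction on $N$ gives $W_N^\mu(P_k)\ge\sum_{n\ge N}\binom kn2^{-n}$. By Lemma \ref{lem:transfer},
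\[
\Lambda_N\ge1-(2/3)^m\sum_{n<N}\binom mn2^{-n}.
\]
The right side tends to $1$ as $m\to\infty$.
\end{proof}

The map $M$ may oscillate wildly inside a tile. We will find frequencies at which it is nearly constant by colouring the tile and applying Ramsey theory.

\begin{lemma}\label{lem:colour}
For all $K$ and $\eps>0$, there is $r$ with the following property. Every set that is $\eps^2$-carried by at most $K$ filters has an $r$-colouring in which points $\xi,\xi'$ of equal colour satisfy $\norm{M(\xi)-M(\xi')}\le3\eps$.
\end{lemma}

\begin{proof}
Partition the unit ball of $\mathbb C^K$ into $r$ sets of diameter at most $\eps$. Colour $\xi$ by the set that contains the values $\widehat\psi(\xi)$ of the carrying filters. The remaining coordinates of $M(\xi)$ have norm at most $\eps$.
\end{proof}

We need two classical theorems; see \cite[Chapter 2]{GRS}.

\smallskip\noindent\emph{Gallai's theorem.} For every finite $X\subseteq\Z^k$ and $r\in\N$, there is $T$ such that each $r$-colouring of $\I{T}^k$ is constant on a subset $w+tX$ with $w\in\Z^k$ and $t\in\N$.

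\smallskip\noindent\emph{The multidimensional Hales--Jewett theorem}, for the alphabet $\I{1}$. For all $s,r\in\N$, there is $\ell$ such that each $r$-colouring of $\I{1}^\ell$ is constant on a set $\{w+\sum_{i=1}^sa_i\mathbf 1_{A_i}:a\in\I{1}^s\}$. Here $A_1,\dots,A_s\subseteq\{1,\dots,\ell\}$ are nonempty and disjoint, and $w\in\I{1}^\ell$ vanishes on their union.

\begin{proposition}\label{prop:H}
Let $\QQ$ be a finitely carried convex covering. Let $\mathcal S$ be a family of subsets of tiles such that $(nS)_{S\in\mathcal S}$ is finitely carried for each $n\in\Z\setminus\{0\}$. Then $N^*\ge h(\mathcal S)$.
\end{proposition}

\begin{proof}
Call $y=(y_1,\dots,y_k)$ \emph{$J$-flat} if $\norm{M(\lambda\cdot y)-M(ny_l)}\le1/J$ whenever $\lambda\in\I{J}^k$ has leading term $(l,n)$. We claim that for all $k,J\in\N$ there is $q$ with the following property. Every $(k,L)$-chain $(\xi_1,\dots,\xi_k)$ of $\mathcal S$ with $L\ge q$ gives rise to a $J$-flat tuple of the form
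\begin{equation}\label{eq:form}
y_l=c_l\Bigl(\xi_l+\sum_{j<l}a_{lj}\xi_j\Bigr),\qquad c_l\in\{1,\dots,q\},\quad a_{lj}\in\I{q}.
\end{equation}

For $k=1$, take $y_1=\xi_1$. Let $k\ge2$. Apply Lemma \ref{lem:colour} to the sets $nS$ with $0<|n|\le J$ and combine the colourings. This gives a number $r$ and, for each $S\in\mathcal S$, an $r$-colouring of $S$ such that points of equal colour satisfy
\begin{equation}\label{eq:samecolour}
\norm{M(n\xi)-M(n\xi')}\le1/J\qquad(0<|n|\le J).
\end{equation}
Put $p=J\cdot J!$, and take $T\ge p$ from Gallai's theorem for $X=\I{p}^{k-1}$ and $r$ colours. Let $q'$ be the constant of the claim for $k-1$ and $T$. Set $q=kT(q')^2$.

Given a chain with $L\ge q$, its first $k-1$ entries yield a $T$-flat tuple $y'$. The points $\xi_k+\lambda\cdot y'$ with $\lambda\in\I{T}^{k-1}$ lie in $\Pi_k$, hence in a single $S\in\mathcal S$. Their colours define a colouring of $\I{T}^{k-1}$, which is constant on some subset $w+t\I{p}^{k-1}$. Note that $w\in\I{T}^{k-1}$ and $tp\le T$. Define
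\[
y_l=t\,J!\,y_l'\quad(l<k),\qquad y_k=\xi_k+w\cdot y'.
\]
This tuple has the form \eqref{eq:form}. Let $\lambda\in\I{J}^k$ have leading term $(l,n)$, and write $\lambda'=(\lambda_1,\dots,\lambda_{k-1})$. If $l<k$, then $\lambda\cdot y=(tJ!\lambda')\cdot y'$ with $tJ!\lambda'\in\I{T}^{k-1}$, and the $T$-flatness of $y'$ gives the required bound. If $l=k$, then
\[
\lambda\cdot y=n\Bigl(\xi_k+\bigl(w+t\tfrac{J!}{n}\lambda'\bigr)\cdot y'\Bigr),\qquad\tfrac{J!}{n}\lambda'\in\I{p}^{k-1}.
\]
The point in the large parentheses has the same colour as $y_k$, so \eqref{eq:samecolour} applies. This proves the claim.

Now fix an integer $1\le m\le h(\mathcal S)$ and $J\ge2$. Since $\QQ$ is finitely carried, \eqref{eq:LP} holds everywhere. Hence $\norm{M(\xi)}\to1$ as $|\xi|\to\infty$. Apply the claim to an $(m,L)$-chain. As $y_l\in c_l\Pi_l$, property \eqref{eq:far} lets us choose $L$ so large that $\norm{M(ny_l)}\ge1-1/J$ for all $l$ and all integers $n\ne0$.

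Put $\mu(0)=M(0)$, and put $\mu(\lambda)=M(ny_l)/\norm{M(ny_l)}$ if $\lambda$ has leading term $(l,n)$. Then $\mu\in\mathcal A_m$, and \eqref{eq:sim} holds with $\eps=2/J$. Since $J$ is arbitrary, $\FF$ simulates $\mathcal A_m$. By Lemma \ref{lem:models}, $\Lambda_m=1$.
\end{proof}

Without (H), we cannot replace $y_l'$ by a multiple, because the multiple may fall among narrow filters. The following lemma uses only signed sums. It is a standard step in the proof of Deuber's theorem \cite{De}, and we include the argument.

\begin{lemma}\label{lem:deuber}
For all $m,r\in\N$, there is $n$ with the following property. For each $r$-colouring of $\I{1}^n$, there are disjointly supported $z_1,\dots,z_m\in\I{1}^n$ with leading terms $(i_k,1)$, where $i_1<\dots<i_m$, such that each set $z_k+\sum_{l<k}\I{1}z_l$ is monochromatic.
\end{lemma}

\begin{proof}
For $m=1$, take $n=1$. Suppose that $s$ works for $m-1$. Take $\ell$ from the Hales--Jewett theorem for $s$ and $r$, and put $n=\ell+1$. Given a colouring $\kappa$ of $\I{1}^n$, apply that theorem to $a\mapsto\kappa(a,1)$. We obtain $w$ and $A_1,\dots,A_s$, which we order by increasing maxima.

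Define $\iota:\I{1}^s\to\I{1}^n$ by $\iota(a)=\sum_ia_i\mathbf 1_{A_i}$. This map turns the leading term $(i,1)$ into $(\max A_i,1)$. The induction hypothesis for $\kappa\circ\iota$ gives $z_1',\dots,z_{m-1}'$. Take $z_k=\iota(z_k')$ for $k<m$, and $z_m=(w,1)$. The supports are disjoint, and the first $m-1$ sets are monochromatic by construction. The last one lies in the monochromatic set $z_m+\iota(\I{1}^s)$.
\end{proof}

The next statement involves no covering at all.

\begin{proposition}\label{prop:D}
Assume \textup{(D)}. Suppose that for every $\eps>0$ there is $K$ with the following property. For all $n\in\N$ and $R>0$, there are $\xi_1,\dots,\xi_n\in\R^d$ and disjoint sets $\Phi_1,\dots,\Phi_n\subseteq\FF$, each with at most $K$ elements, such that
\[
X_i:=\xi_i+\sum_{j<i}\I{1}\xi_j
\]
misses $B_R(0)$ and $\Phi_i$ $\eps^2$-carries $X_i\cup-X_i$, for every $i$. Then $N^*=\infty$.
\end{proposition}

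\begin{proof}
Fix $m\in\N$ and $0<\eps<1/2$, and let $K$ correspond to $\eps$. By Lemma \ref{lem:colour}, there is $r=r(K,\eps)$ such that each $X_i$ as above has an $r$-colouring in which points of equal colour satisfy $\norm{M(\pm\xi)-M(\pm\xi')}\le3\eps$ for both signs. Take $n$ from Lemma \ref{lem:deuber}.

Choose $R$ so that the sum in (D) is at most $\eps^2$ outside $B_R(0)$. Choose a finite set $\Phi_0\ni\chi$ with $\sum_{\psi\notin\Phi_0}|\widehat\psi(0)|^2\le\eps^2$. Apply the hypothesis with $n+\#\Phi_0$ points. At most $\#\Phi_0$ of the resulting filter sets meet $\Phi_0$. After deleting points, we therefore have a tuple $\xi=(\xi_1,\dots,\xi_n)$ for which $\Phi_0,\dots,\Phi_n$ are disjoint.

If $a\in\I{1}^n$ has leading term $(i,1)$, give it the colour of $a\cdot\xi\in X_i$. Colour the other vectors arbitrarily. Take $z_k$ and $i_k$ from Lemma \ref{lem:deuber}, and put $y_k=z_k\cdot\xi$. If $\lambda\in\I{1}^m$ has leading term $(k,\pm1)$, then $\pm\lambda\cdot y$ and $y_k$ are points of $X_{i_k}$ of equal colour. Hence
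\[
\norm{M(\lambda\cdot y)-M(\pm y_k)}\le3\eps.
\]

Let $\Phi_k^+$ consist of those $\psi\in\Phi_{i_k}$ with $|\widehat\psi(y_k)|\ge|\widehat\psi(-y_k)|$, and put $\Phi_k^-=\Phi_{i_k}\setminus\Phi_k^+$. By the choice of $R$, the restriction of $M(\pm y_k)$ to $\Phi_k^\pm$ has squared norm at least $1-2\eps^2$. Its normalization $v_{k,\pm}$ satisfies
\[
\norm{M(\pm y_k)-v_{k,\pm}}^2\le2-2\sqrt{1-2\eps^2}\le4\eps^2.
\]
Use these vectors to define $\mu$ on $\I{1}^m\setminus\{0\}$. Let $\mu(0)$ be the restriction of $M(0)$ to $\Phi_0\cap\Psi$, and put $\mu(\lambda)=M(\lambda\cdot y)$ outside $\I{1}^m$. Then $\mu\in\mathcal B_m$, and $\norm{M(\lambda\cdot y)-\mu(\lambda)}\le5\eps$ on all of $\Z^m$. So $\FF$ simulates every $\mathcal B_m$, and Lemma \ref{lem:models} applies.
\end{proof}

Together, the two propositions give the lower bound on the critical depth.

\begin{theorem}\label{thm:slow}
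Let Assumption \ref{ass} hold. If $h(\QQ)=\infty$, then $N^*=\infty$. Under \textup{(H)}, we have $N^*\ge h(\QQ)$ for every value of the height.
\end{theorem}

\begin{proof}
Under (H), apply Proposition \ref{prop:H} with $\mathcal S=\QQ$. Now assume (D) and $h(\QQ)=\infty$.

\emph{Case 1: for all $n$ and $L$, some $(n,L)$-chain has its boxes in $n$ different members of $\QQ$.} Given $\eps$, adaptedness provides $K$ and sets $\Phi_Q$ that $\eps^2$-carry $Q\cup-Q$. Each $\Phi_Q$ meets $\Phi_{Q'}$ for at most $K^2$ tiles $Q'$. From such a chain of length $nK^2$, we can therefore select $n$ entries with disjoint filter sets. By \eqref{eq:far}, Proposition \ref{prop:D} applies.

\emph{Case 2: Case 1 fails.} Then, for every large integer $L$, some chain with parameter $L$ has two boxes $\Pi_j,\Pi_k$, with $j<k$, in the same tile $Q_L$. By convexity, $Q_L$ contains
\[
\zeta_L:=\frac{L}{L+1}\xi_j+\frac1{L+1}(\xi_k-L\xi_j)=\frac{\xi_k}{L+1}.
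\]
It thus contains the segment $[1,L+1]\zeta_L$, and $|\zeta_L|\ge1/2$. Let $\mathcal S$ consist of the segments $S_L=[1,\sqrt L]\zeta_L$.

Fix an integer $n\ne0$. For $L\ge n^2$, we have $nS_L\subseteq Q_L\cup-Q_L$. The finitely many other sets $nS_L$ are covered by finitely many tiles. Hence $(nS_L)_L$ is finitely carried.

Finally, let $m\in\N$ and $L'\ge1$, and put $b=4L'$. The $k$th box of the tuple $(b\zeta_L,\dots,b^m\zeta_L)$, formed with parameter $L'$, lies in $[b^k/2,2b^k]\zeta_L$. So this tuple is an $(m,L')$-chain of $\mathcal S$ once $\sqrt L\ge2b^m$. Thus $h(\mathcal S)=\infty$, and Proposition \ref{prop:H} gives $N^*=\infty$.
\end{proof}

\section{Convergence Rates for Scattering Propagation}\label{sec:rates}

We now show that long chains are the only obstruction to uniform decay. We follow a fixed share of the energy into a shrinking sequence of ellipsoids, one for each layer. If long chains do not exist, the ellipsoids become bounded after a fixed number of steps.

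The basic tool is an affine-invariant form of an argument in \cite{CL,G1}, which rests on Mallat's inequality \cite[Lemma 2.7]{Ma}.

\begin{lemma}\label{lem:demod}
Let $\mathcal E$ be an ellipsoid, $c\in\R^d$ and $A\ge1$. For all $v\in L^2(\R^d)$,
\[
\int_{c+A\mathcal E}|\widehat v|^2\le(20A)^d\int_{\mathcal E}\bigl|\widehat{|v|}\bigr|^2.
\]
\end{lemma}

\begin{proof}
After a linear change of variables, $\mathcal E$ is the unit ball. Let $B=B_{1/2}(0)$ and $\widehat g=\vol(B)^{-1}\mathbf 1_B*\mathbf 1_B$. Then $g$ is nonnegative and integrable, $0\le\widehat g\le\mathbf 1_{\mathcal E}$, and $\widehat g\ge2^{-d}$ on $B$. For every $\nu\in\R^d$,
\[
4^{-d}\int_{\nu+B}|\widehat v|^2\le\norm{v*(e^{2\pi i\ip{\nu,\cdot}}g)}_2^2\le\norm{|v|*g}_2^2\le\int_{\mathcal E}\bigl|\widehat{|v|}\bigr|^2.
\]
The ball $c+A\mathcal E$ is covered by at most $(4A+1)^d\le(5A)^d$ translates of $B$.
\end{proof}

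The following theorem needs neither symmetry nor (D) nor (H).

\begin{theorem}\label{thm:fast}
Let $|\widehat\chi|\ge b>0$ on $B_r(0)$, where $0<r\le1$. Let $\QQ$ be a convex covering whose tiles $Q$ are $\frac12$-carried by sets $\Phi_Q\subseteq\FF$, and suppose that each filter lies in $\Phi_Q$ for at most $K$ tiles. If $\QQ$ has no $(m,L)$-chain, then, for all $f\in L^2(\R^d)$ and $N\in\N$,
\[
W_N(f)\le(1-C^{-1})^{\lfloor N/m\rfloor}\norm{f}_2^2,\qquad
C=b^{-2}(20L/r)^d\bigl(2K(20dmL)^d\bigr)^{m-1}.
\]
In particular, $N^*\le h(\QQ)$.
\end{theorem}

\begin{proof}
Every point of norm at least $L$ is a $(1,L)$-chain, so $m\ge2$. Let $D_n(f)=\norm{f}_2^2-W_n(f)$. By \eqref{eq:LP},
\begin{equation}\label{eq:D}
D_1(f)=\norm{f*\chi}_2^2,\qquad D_{n+1}(f)=\norm{f*\chi}_2^2+\sum_{\psi\in\Psi}D_n(|f*\psi|).
\end{equation}
Put $\gamma=(20dmL)^d$ and $C_n=b^{-2}(20L/r)^d(2K\gamma)^{n-1}$, so that $C_n\ge1$. We prove the following by induction on $n\le m$. If $P$ is an ellipsoid or $\R^d$, and no $(n,L)$-chain has all its entries in $P$, then
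\begin{equation}\label{eq:claim}
\int_P|\widehat f|^2\le C_nD_n(f).
\end{equation}
For $n=1$ we claim this only for $f\ge0$. For $n\ge2$ we claim it for all $f\in L^2(\R^d)$.

If $n=1$, then $P\subseteq B_L(0)$. For $f\ge0$, Lemma \ref{lem:demod} gives
\[
\int_P|\widehat f|^2\le(20L/r)^d\int_{B_r(0)}|\widehat f|^2\le C_1D_1(f).
\]

Suppose that the claim holds for some $n<m$ and that $P$ contains no $(n+1,L)$-chain. Let $Q$ be a tile with $\vol(P\cap Q)>0$. John's theorem \cite{Jo}, applied to the convex body $P\cap Q$, provides a point $c$ and an ellipsoid $\mathcal E$ with
\[
c+\mathcal E\subseteq P\cap Q\subseteq c+d\,\mathcal E.
\]
As $P$ is convex and symmetric, $\mathcal E\subseteq P$.

The ellipsoid $P'=(nL+1)^{-1}\mathcal E$ contains no $(n,L)$-chain. Indeed, suppose that $(\xi_1,\dots,\xi_n)$ were one. For one of the two signs, $\xi_{n+1}:=c\pm\xi_1$ has norm at least $|\xi_1|\ge L$. Moreover,
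\[
\xi_{n+1}+\sum_{j\le n}[-L,L]\xi_j\subseteq c+\mathcal E\subseteq P\cap Q.
\]
This would give an $(n+1,L)$-chain in $P$.

Apply Lemma \ref{lem:demod} to $P'$ with $A=d(nL+1)\le dmL$, and then apply the induction hypothesis to $|f*\psi|\ge0$. For every $\psi\in\Psi$, we obtain
\[
\int_{P\cap Q}|\widehat f\,\widehat\psi|^2\le\gamma\int_{P'}\bigl|\widehat{|f*\psi|}\bigr|^2\le\gamma C_nD_n(|f*\psi|).
\]
Summing over the tiles and using \eqref{eq:D}, we find
\begin{align*}
\int_P|\widehat f|^2&\le2\sum_{Q\in\QQ}\sum_{\psi\in\Phi_Q}\int_{P\cap Q}|\widehat f\,\widehat\psi|^2\\
&\le2K\norm{f*\chi}_2^2+2K\gamma C_n\sum_{\psi\in\Psi}D_n(|f*\psi|)\le C_{n+1}D_{n+1}(f).
\end{align*}
This proves \eqref{eq:claim}. The case $n=m$, $P=\R^d$ says that $\Lambda_m\le1-C^{-1}$. The theorem now follows from \eqref{eq:submult}.
\end{proof}

Theorems \ref{thm:dich}, \ref{thm:slow} and \ref{thm:fast} combine to give the main result.

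\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following are equivalent.
\begin{enumerate}
\item[a)] Energy decay is arbitrarily slow, in the sense of Theorem \ref{thm:dich}\,b).
\item[b)] Energy decay is not uniformly exponential on $L^2(\R^d)$.
\item[c)] The covering has infinite height: $h(\QQ)=\infty$.
\end{enumerate}
Moreover, $N^*\le h(\QQ)$, with equality whenever \textup{(H)} holds.
\end{theorem}

\section{Applications}\label{sec:app}

Two simple tests settle the height in many examples.

\begin{lemma}\label{lem:height}
Let $\QQ$ be a convex covering.
\begin{enumerate}
\item[a)] Suppose that, for some linear subspace $V\ne\{0\}$, the sections $Q\cap V$ contain arbitrarily large balls of $V$. Then $h(\QQ)=\infty$.
\item[b)] Suppose that some norm $\norm{\cdot}_*$ on $\R^d$ varies by at most a constant $w$ on each tile. Then $h(\QQ)\le d$.
\end{enumerate}
\end{lemma}

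\begin{proof}
a) Choose $\xi_1,\xi_2,\ldots\in V$ successively. A sufficiently large ball of $V$ contains a translate of $\sum_{j<k}[-L,L]\xi_j$ whose centre $\xi_k$ has norm at least $L$.

b) Consider a $(d+1,L)$-chain. Let $\ell_k$ be a linear functional of dual norm one with $\ell_k(\xi_k)=\norm{\xi_k}_*$. For $j<k$,
\[
\ell_k(\xi_k\pm L\xi_j)\le\norm{\xi_k\pm L\xi_j}_*\le\norm{\xi_k}_*+w,
\]
so $|\ell_k(\xi_j)|\le w/L$. The $(d+1)\times(d+1)$ matrix $(\ell_k(\xi_j)/\norm{\xi_j}_*)_{k,j}$ has unit diagonal and entries bounded by one. Its entries below the diagonal tend to zero as $L\to\infty$, uniformly over all chains. For large $L$, it is therefore invertible. This is impossible, since its rank is at most $d$.
\end{proof}

\subsection{Scattering with bandlimited filters}

In this subsection, $\widehat\chi(0)\ne0$ and $\supp\widehat\psi\subseteq Q_\psi$ for all $\psi\in\FF$, where $(Q_\psi)_{\psi\in\FF}$ is a convex covering. We assume that the covering is admissible in the sense of Feichtinger and Gr\"obner \cite{FeG}: each tile meets at most $K$ tiles.

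By local finiteness, \eqref{eq:LP} holds everywhere. Condition (D) holds as well. Indeed, $\widehat\psi(\xi)\widehat\psi(-\xi)\ne0$ forces $0\in Q_\psi$, and the tiles that contain $0$ have bounded union. On the line, we obtain a classification without any further assumption.

\begin{corollary}\label{cor:line}
Let $d=1$. Energy decay is arbitrarily slow if and only if
\[
\sup_{\psi,\psi'\in\FF}\vol(Q_\psi\cap-Q_{\psi'})=\infty.
\]
Otherwise $\Lambda_3<1$.
\end{corollary}

\begin{proof}
Suppose that the supremum is infinite. We choose the data of Proposition \ref{prop:D} successively. Place $\xi_i$ so that $X_i$ lies in some interval $Q_\psi\cap-Q_{\psi'}$, and so far out that $X_i\cup-X_i$ misses $B_R(0)$ and the tiles of all filters in $\Phi_1,\dots,\Phi_{i-1}$. Let $\Phi_i$ consist of the filters whose tiles meet $X_i\cup-X_i$. There are at most $2K$ of them, so the proposition applies.

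Suppose instead that the supremum is at most $w$, where $0<w<\infty$. Let $Z_\psi$ be the set of points within distance $w$ of an endpoint of $Q_\psi$. For each $\xi$, there are $\psi,\psi'\in\FF$ with $|\widehat\psi(\xi)|^2\ge1/K$ and $|\widehat{\psi'}(-\xi)|^2\ge1/K$. We must have $\xi\in Z_\psi$ or $-\xi\in Z_{\psi'}$, for otherwise $[\xi-w,\xi+w]\subseteq Q_\psi\cap-Q_{\psi'}$.

If $u\in L^2(\R)$ is real, then $|\widehat u|$ is even. Applying Lemma \ref{lem:demod} at both endpoints of each tile, we obtain
\[
\norm{u}_2^2\le2K\sum_{\psi\in\FF}\int_{Z_\psi}|\widehat u\,\widehat\psi|^2
\le C\Bigl(\norm{u*\chi}_2^2+\sum_{\psi\in\Psi}\norm{|u*\psi|*\chi}_2^2\Bigr)=C\,D_2(u),
\]
with $C\ge1$ independent of $u$. All signals $|f*\psi|$ are real, so $\Lambda_3\le1-C^{-1}$.
\end{proof}

If the family of intervals is symmetric about the origin, then decay is uniformly exponential exactly when the lengths are bounded. For these banks, the uniform covering condition of Czaja and Li \cite{CL} is therefore necessary as well as sufficient. Slow decay already occurs if all tiles have bounded length except for intervals $\pm[a_k,a_k+k]$, however fast $a_k$ grows.

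\begin{corollary}\label{cor:packets}
Let $d\ge1$, and suppose that each tile also meets at most $K$ of the reflected tiles $-Q_{\psi'}$. Then energy decay is arbitrarily slow if and only if $(Q_\psi)$ has infinite height. In particular:
\begin{enumerate}
\item[a)] Decay is arbitrarily slow if the tiles contain arbitrarily large balls, or if some line through the origin meets them in arbitrarily long segments.
\item[b)] Decay is uniformly exponential, with $\Lambda_{d+1}<1$, if some norm has uniformly bounded oscillation on the tiles.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Phi_{Q_\psi}$ consist of the filters $\psi'$ whose tiles meet $Q_\psi\cup-Q_\psi$. There are at most $2K$ of them, and the relation between $\psi$ and $\psi'$ is symmetric. Thus Assumption \ref{ass} holds. Apply Theorem \ref{thm:main} and Lemma \ref{lem:height}.
\end{proof}

Part a) covers rectangular tiles that, at distance $R$ from the origin, have radial length of order $R^\alpha$ and transverse width of order $R^\beta$, with $\alpha,\beta>0$. This is the geometry of curvelets, shearlets and wave atoms. If tiles of all scales are aligned along one common direction, then $\alpha>0$ suffices, as in the case of ridgelets.

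\subsection{Scattering with shells and wavelets}

For radii $0=r_0<r_1<\cdots$ tending to infinity, let $\QQ(r)$ be the convex covering by the truncated pyramids
\[
\{\xi\in\R^d:r_j\le\pm\ip{\xi,e_i}=\norm{\xi}_\infty\le r_{j+1}\},\qquad j\ge0,\quad1\le i\le d,
\]
where $e_1,\dots,e_d$ is the standard basis.

First let $r_j=j$. For $j\ge0$, choose a smooth $g_j\ge0$ that is positive for $j\le\norm{\xi}_\infty\le j+1$ and vanishes unless $j-1<\norm{\xi}_\infty<j+2$. Define $\widehat\psi_j=g_j(\sum_ig_i^2)^{-1/2}$, and let $\chi=\psi_0$ and $\Psi=(\psi_j)_{j\ge1}$.

\begin{corollary}\label{cor:shells}
This bank has critical depth $N^*=d$. Thus some inputs keep all but an arbitrarily small share of their energy through $d$ layers, while every input loses a fixed share within $d+1$ layers.
\end{corollary}

\begin{proof}
Only three consecutive filters are nonzero on a set $Q\cup-Q$, and each filter is needed for at most $6d$ tiles. At most $|n|+2$ filters are nonzero on $nQ$. So Assumption \ref{ass} holds with (H).

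The tuple $(Le_1,L^2e_2,\dots,L^de_d)$ is a $(d,L)$-chain, because $\ip{\xi,e_k}=\norm{\xi}_\infty=L^k$ on its $k$th box. Together with Lemma \ref{lem:height}\,b), this gives $h(\QQ(r))=d$. Now apply Theorem \ref{thm:main}.
\end{proof}

For $d\ge2$, these frequency supports have unbounded volume and $\Lambda_2=1$. No estimate of the form $W_N(f)\le\alpha^{N-1}\norm{f}_2^2$ with $\alpha<1$, as proved in \cite{CL,G1}, can hold for this bank, although its decay is uniformly exponential.

Finally, we check that Theorem \ref{thm:main} contains the wavelet case \cite[Corollary 4.6]{FG}. Let $a>1$, and let $G$ be a finite group of orthogonal matrices. Suppose that the filters in $\Psi$ have Fourier transforms $\widehat\psi(a^{-j}A^{-1}\cdot)$, with $j\ge1$ and $A\in G$. We regard $\chi$ as the filter of scale $0$.

Compare \eqref{eq:LP} at $\xi$ and at $a^{-j}\xi$. This shows that the scales $0,\dots,j$ contribute exactly $|\widehat\chi(a^{-j}\xi)|^2$ to the sum, first almost everywhere and then everywhere by continuity. Letting $j\to\infty$ gives $|\widehat\chi(0)|=1$.

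Take $r_j=a^j$ for $j\ge1$, and fix $\eps>0$ and an integer $n\ne0$. Since $\widehat\chi$ is continuous and vanishes at infinity, there is $w$ such that, for every tile $Q$ in the $j$th shell, the scales within distance $w$ of $j$ $\eps$-carry $nQ\cup-nQ$. Hence Assumption \ref{ass} holds with (H), and the height is infinite by Lemma \ref{lem:height}\,a).

\section{Concluding remarks}

Within the class of Assumption \ref{ass}, slow decay has a single cause: the tile at one frequency has room for several other frequencies, whose tiles in turn have room for the remaining ones. Dilation structure is one way to produce such chains, and bounded bandwidth is one way to exclude them.

Some questions remain. The dichotomy holds for all Parseval banks, but the geometric criterion needs an adapted convex covering. It does not address, for instance, filters spread over thin Euclidean annuli. For finite height, we have proved the equality $N^*=h(\QQ)$ only under (H). We have also made no attempt to optimize the constant in Theorem \ref{thm:fast}.

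\end{document}
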